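# Hopfield networks as self-encoding, asymptotically perfect error-correcting codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield networks can have exponentially many stable states and correct a linear number of errors around each. Such networks contain a decoder but no encoder: the guaranteed basins fill a vanishing part of the state space, and nothing leads a generic input to a memory. We prove that one network of $N$ binary neurons with symmetric pairwise weights can do both jobs, at the limits set by information theory. For every $0<p<1/2$ we construct networks whose stable states have rate arbitrarily close to $1-h(p)$, where $h$ is the binary entropy. Every stable state corrects a linear number of arbitrary errors, so none is spurious. All but an exponentially small fraction of initial states flow to a stable state at distance about $pN$, which meets the rate–distortion bound. A random stable state is also recovered from noise of rate $p$. The basins thus behave like Hamming balls that tile the state space. For small $p$, a fixed network holds almost any pattern, up to a small fraction of its bits, as an error-corrected attractor, without changing a synapse. The weights and the convergence time are polynomial in $N$.

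## 1 Introduction

A Hopfield network [1] can make only $O(N)$ arbitrary patterns exactly stable [2]. It can hold far more if the patterns are structured [3]. Chaudhuri and Fiete [4] used expander codes to obtain $2^{\Omega(N)}$ stable states, each restored by the network's own dynamics after errors on a constant fraction of the neurons.

They also noted that their networks are not perfect codes. Most of the state space lies outside the decoding spheres and contains many shallow local minima [4, S9]. This bears on the main question of their discussion, which is how a memory whose patterns cannot be chosen could be used. To be sure of reaching one of the robust states, one must already know it approximately.

A perfect code has no such difficulty. Its decoding balls partition the space, so the map that corrects errors also assigns a nearby codeword to every input. We ask whether the basins of a Hopfield network can have this structure asymptotically. There are reasons for doubt. Expander codes have glassy energy landscapes [5]. In mean-field spin glasses, strongly stable states exist [6], but broad classes of algorithms cannot find them [7]. Moreover, at the optimal rate there is no room for a copy of the input, and no neuron starts in a known state.

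We show that the answer is nevertheless yes, at every rate between 0 and 1.

## 2 Results

We use the model of [4]. A state $s\in\{0,1\}^N$ has energy

$$E(s)=-\tfrac12\sum_{i\ne j}W_{ij}s_is_j-\sum_i b_is_i, \tag{1}$$

with $W$ symmetric. The *field* on neuron $i$ is $\sum_{j\neq i}W_{ij}s_j+b_i$. At each update a uniformly random neuron turns on if its field is positive, turns off if it is negative, and tosses a coin otherwise.

A state is *stable* if no single flip lowers $E$. Distances are Hamming distances. *With high probability* (w.h.p.) means with probability at least $1-e^{-N^{c}}$ for some constant $c>0$. All $N$ neurons are counted in the rate, all are exposed to errors, and none is clamped from outside.

### 2.1 Robust basins that tile the state space

**Theorem 1.** *Let $0<p<1/2$ and $0<\epsilon<\min(p,1/2-p)$. There are $\rho,c>0$ such that, for every large $N$, some Hopfield network on $N$ neurons, with integer weights and biases of polynomial size, has the following properties. Let $\mathcal M$ be the set of all its stable states.*

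**(a) Rate.** $\ \big|\tfrac1N\log_2|\mathcal M|-(1-h(p))\big|\le\epsilon$.

**(b) No spurious states.** *Every $s\in\mathcal M$ is a strict local minimum. From any state within distance $\rho N$ of $s$, the network converges to $s$ w.h.p.*

**(c) Self-encoding.** *From all but a fraction $e^{-cN}$ of initial states, the network converges w.h.p. to a stable state within distance $(p+\epsilon)N$ of the initial state.*

**(d) Self-decoding.** *Let $q\in[\epsilon,p]$. Choose $s$ uniformly from $\mathcal M$ and flip each neuron independently with probability $q$. Then the network converges to $s$ w.h.p.*

*In (b)–(d), convergence takes $O(N^{2.1})$ updates.*

The central assertion is that (b) and (c) hold together: every trajectory ends in a robust memory, and almost every trajectory ends in a nearby one.

The rate is forced from both sides. By (c), the balls of radius $(p+\epsilon)N$ around $\mathcal M$ cover most of the cube, which requires rate at least $1-h(p+\epsilon)-o(1)$. By Shannon's converse [8], (d) requires rate at most $1-h(p)+o(1)$. This is the sense in which the code is asymptotically perfect.

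The capacity is also accessible. Starting from a uniformly random state, the final state determines the initial one up to $(h(p+\epsilon)+o(1))N$ bits. The final state therefore has entropy at least $(1-h(p+\epsilon)-o(1))N$.

### 2.2 Holding arbitrary patterns

**Corollary 1.** *For every $\delta>0$ there are $\rho,c>0$ such that the following holds for large $N$. Given any list of fewer than $e^{cN}$ patterns, there is a network with property (b) in which each pattern converges w.h.p. to a stable state within distance $\delta N$ of it.*

*Proof.* Apply Theorem 1 with $p+\epsilon\le\delta$, and replace $E(s)$ by $E(s\oplus u)$ for a uniformly random $u$. This is again of the form (1), up to a constant. Each pattern is exceptional in (c) with probability at most $e^{-cN}$, so some $u$ works for all of them. $\square$

This does not contradict the $O(N)$ bound, which concerns exact storage. The network alters a small fraction of the bits once, and thereafter protects the altered pattern exactly.

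### 2.3 Structure and dynamics of the network

Almost all neurons carry data. They are grouped into blocks of constant size, and inhibition fixes the number of active neurons in each block. A uniform excitatory field freezes a block in whatever pattern it holds. Without that field, the block can exchange active neurons freely, and weak couplings from an expander code remove errors (SI S2).

Four extra neurons per block suffice to rewrite it, conditionally on its own state and that of its neighbors. A sequence of such rewrites quantizes the data in place and computes the check symbols that protect it (SI S3).

The sequence is supplied by a *clock*, a small population with uniform excitation and graded thresholds (SI S4–S5). From any initial state, the clock sorts itself so that its first $K$ neurons are the active ones, while barely changing $K$. It then advances one neuron at a time. The initial activity of the clock therefore selects what the network does:

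- A random state starts the clock before the encoder.
- A noisy memory starts it between the encoder and the decoder.
- A slightly perturbed memory starts it after both.

The clock stops if the data form a codeword. If they remain stuck elsewhere, it runs on and silences them. All would-be spurious minima thereby drain into one additional robust state.

## 3 Discussion

Hillar and Tran [3] tolerate any noise rate below $1/2$, but with $2^{\Theta(\sqrt N)}$ memories and hence at rate zero. The networks of [4] have positive rate and linear basins, but give no guarantee outside those basins. Chandra et al. [9] obtain uniform basins without spurious fixed points in a scaffold of winner-take-all modules, which is not of the form (1). The capacity in [10] is exponential in the number of hidden units, in a regime with many more visible units. Hopfield networks have been used empirically for image compression [11]. We know of no earlier proof that a network of the form (1) can carry typical inputs to nearby, linearly robust states at the rate–distortion limit.

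Several ingredients are borrowed. The code combines concatenation [12], random binning [8], Tanner and expander codes [13, 14], integer expander checks [15], and Spielman's idea of protecting check symbols with a second code [16]. Clock-driven computation in symmetric networks appears in [17, 18]. Those simulations assume initialized neurons and enlarge the network by at least a constant factor, and neither is affordable here. Our clock has the graded thresholds of Granovetter's cascade model [19].

Theorem 1 establishes what pairwise energy descent can do, but the construction is not a biological model. Unlike the networks of [4], it contains a densely connected population and has weights that grow with $N$. Its constants are very large, and the proof uses the random update order. Part (d) is an average over memories, and we do not treat noise rates between $\rho$ and $\epsilon$. It remains open whether self-encoding is possible with bounded degree and bounded weights.

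## References

1. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
2. Y. Abu-Mostafa, J. St. Jacques. Information capacity of the Hopfield model. *IEEE Trans. Inf. Theory*, 1985.
3. C. Hillar, N. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625.
4. R. Chaudhuri, I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.
5. B. Placke, G. Sommers, N. Breuckmann, T. Rakovszky, V. Khemani. Expansion creates spin-glass order in finite-connectivity models. arXiv:2507.13342.
6. D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.*, 2024.
7. B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.
8. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
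9. S. Chandra, S. Sharma, R. Chaudhuri, I. Fiete. Episodic and associative memory from spatial scaffolds in the hippocampus. *Nature*, 2025.
10. M. Shafiei Kafraj, D. Krotov, P. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.
11. C. Hillar, R. Mehta, K. Koepsell. A Hopfield recurrent neural network trained on natural images performs state-of-the-art image compression. *ICIP*, 2014.
12. G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
13. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.
14. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
15. W. Xu, B. Hassibi. Efficient compressive sensing with deterministic guarantees using expander graphs. *IEEE ITW*, 2007.
16. D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
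17. P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Comput.*, 1996.
18. J. Šíma, P. Orponen, T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Comput.*, 2000.
19. M. Granovetter. Threshold models of collective behavior. *Am. J. Sociol.*, 1978.
20. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

# Supplementary Information

S1 fixes conventions. S2 defines the code and an energy that corrects small errors. S3 expresses encoding and decoding as local instructions. S4 builds the network, S5 analyzes its components, and S6 proves Theorem 1.

## S1 Conventions

It suffices to take $\epsilon$ small and to prove (a) and (c) with $O(\epsilon)$ in place of $\epsilon$. We choose integers $r,k,\ell$ in that order, then the coupling constants, and finally $\rho$. None depends on $N$, and *bounded* means bounded independently of $N$. The number $n$ of data neurons is the largest multiple of $k\ell2^\ell$ not exceeding $(1-2\epsilon)N$.

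Any quadratic polynomial in the neurons has the form (1), up to a constant, because $s_i^2=s_i$. A *round* is $\lceil N^{1.1}\rceil$ consecutive updates. W.h.p. every neuron is updated in every round during the first $N^3$ updates, and we use this without further mention.

## S2 The code and its storage energy

### S2.1 Inner code and expander checks

The *imbalance* of a word of length $\ell$ is the absolute difference between its weight and $\ell/2$.

**Claim 1.** *For every $\eta>0$ and every large even $\ell$, there are $\alpha\in\mathbb Z^\ell$ and $t\in\mathbb Z$ such that*

$$\mathcal D=\{x\in\{0,1\}^\ell:\ |x|=\ell/2,\ \alpha\cdot x=t\}$$

*has the following properties.*

1. *Its rate is within $\epsilon$ of $1-h(p)$.*
2. *All but a fraction $\eta$ of words lie within $(p+\epsilon)\ell$ of $\mathcal D$.*
3. *Let $x$ be uniform in $\mathcal D$, and let $\tilde x$ be $x$ after noise of rate $q\le p$. With probability at least $1-\eta$, every word whose distance from $\tilde x$ is at most the imbalance of $\tilde x$ has $x$ as its unique nearest element of $\mathcal D$.*

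*Proof.* Fix a small $\xi>0$ and put $Q=\lceil2^{(h(p+3\xi)+\xi)\ell}\rceil$. Choose $\alpha$ uniformly from $\{1,\dots,Q\}^\ell$ and $x$ uniformly of weight $\ell/2$, and set $t=\alpha\cdot x$. Given $(\alpha,t)$, the word $x$ is uniform in $\mathcal D$. Given $x$, any other word lies in $\mathcal D$ with probability at most $1/Q$.

Let $\tilde x$ be $x$ after noise of rate $p$. Call $(x,\tilde x)$ *clean* if $|d(x,\tilde x)-p\ell|\le\xi\ell$ and the ball of radius $d(x,\tilde x)+2\xi\ell$ around $\tilde x$ contains no other element of $\mathcal D$. A union bound shows that the pair is clean with probability $1-o(1)$ as $\ell\to\infty$.

Since $t$ takes at most $\ell Q$ values and $\mathbb E|\mathcal D|\le1+2^\ell/Q$, with probability at least $1-2/\ell$ we have

$$\binom{\ell}{\ell/2}\Big/(\ell^2Q)\le|\mathcal D|\le\ell\,(1+2^\ell/Q).$$

Fix $(\alpha,t)$ for which these bounds hold and the conditional probability of a clean pair is $1-o(1)$. This gives property 1.

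Noise of rate $q\le p$ is obtained by undoing some flips. Doing so replaces the ball above by a subset of it. The imbalance is at most $\xi\ell$ with probability $1-o(1)$, so the triangle inequality gives property 3.

Each $\tilde x$ belongs to at most one clean pair, and that pair has probability at most $2^{-(h(p)-O(\xi))\ell}/|\mathcal D|$. Hence the words $\tilde x$ in clean pairs have density at least $2^{-O(\xi)\ell}$. By the bounded differences inequality, all but a fraction $e^{-\theta\ell}$ of the cube lies within $\sqrt{2\theta}\,\ell$ of any set of density at least $e^{-\theta\ell}$. This gives property 2 for small $\xi$. $\square$

Take 32 partitions of the data neurons into sets of size $k$. Let $A$ be the matrix whose $m=32n/k$ rows are the indicators of these sets. For a set $U$ of data neurons, let $n_j$ be the number of its members in row $j$.

**Claim 2.** *There are $\gamma=\gamma(k)>0$ and partitions such that, whenever $|U|\le\gamma n$,*

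$$\sum_j\max(n_j-1,0)\le(1+1/k)|U|. \tag{2}$$

*Proof.* Choose the partitions independently at random, and let $|U|=u$. Reveal the $32u$ placements one at a time. Each falls in a row already met with probability at most $2uk/n$. The probability that (2) fails for some $U$ is therefore at most

$$\sum_{1\le u\le\gamma n}(en/u)^u\,2^{32u}\,(2uk/n)^{(1+1/k)u}\le\sum_{u\ge1}\big(C_k\gamma^{1/k}\big)^u,$$

where $C_k$ depends only on $k$. This is below 1 for small $\gamma$. $\square$

We store $Ax$ in a second code. Let $G$ be a simple 23-regular graph on $|V|=2m\lceil\log_2(k+1)\rceil$ vertices in which

$$\text{every nonempty set of at most }\gamma_0|V|\text{ vertices induces average degree below }3. \tag{3}$$

Large random regular graphs have this property for an absolute $\gamma_0>0$ [20, §4.6]. Decrease $\gamma$ so that $\gamma n\le\gamma_0|V|$.

The *Tanner code* consists of the assignments of bits to edges that show a word of the $[23,12,7]$ Golay code at each vertex. Its dimension is at least $23|V|/2-11|V|=|V|/2$. We can therefore choose $|V|/2$ *information edges* whose bits may be prescribed freely. They will hold the binary digits of $Ax$.

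### S2.2 Blocks and codewords

A *block* $v$ is a set of neurons with a prescribed weight $w_v$. Write $S_v$ for its number of active neurons. The block is *full* if $S_v=w_v$ and *short* if $S_v=w_v-1$. There are four kinds.

- **Data blocks** have size $\ell$ and weight $\ell/2$. Together they form $x\in\{0,1\}^n$.
- **Register blocks**, one per vertex $v$ of $G$, have weight 1 and a neuron $y_{v,a}$ for each Golay word $a$. Vertex $v$ *shows* the bit $\sum_{a:a_e=1}y_{v,a}$ on an incident edge $e$. Let $y_e$ be the bit shown by a fixed endpoint of $e$. Let $\sigma(y)\in\mathbb Z^m$ be the vector written in binary by the $y_e$ on the information edges. It is linear in $y$.
- **Backup blocks** $u_e$, one per edge, have size $2r$ and weight $r$. They are meant to equal $\mathrm{rep}(y_e)$, which is $r$ copies of $y_e$ followed by $r$ copies of $1-y_e$. The *majority bit* of a backup records which half is more active.
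- **Scratch blocks**, specified in S3, have weight 1 and a designated blank state.

**Definition 1.** A state of the blocks is a *codeword* if all blocks are full, each data block lies in $\mathcal D$, the endpoints of each edge show the same bit, $Ax=\sigma(y)$, each $u_e=\mathrm{rep}(y_e)$, and all scratch blocks are blank.

These conditions are integer linear equations $\psi=0$. Their coefficients are bounded, and each neuron occurs in boundedly many of them. Every $x\in\mathcal D^{n/\ell}$ extends to the same number of codewords, and this number lies between 1 and $2^{12|V|}$.

Define the *storage energy*

$$\begin{aligned}F={}&B\sum_v(S_v-w_v)(S_v-w_v+1)+J\Big[\sum_{e=vv'}\ \sum_{a_e\ne a'_e}y_{v,a}y_{v',a'}+3\sum_{v\in V}(1-S_v)\Big]\\&+\|Ax-\sigma(y)\|^2+\sum_e\|u_e-\mathrm{rep}(y_e)\|^2+\sum_{v\text{ scratch}}\|s_v-\text{blank}\|^2.\end{aligned}\tag{4}$$

The integer $J$ exceeds the largest change of the second line under one flip. The integer $B$, fixed in S4, exceeds the largest change of all the other terms together. Thus $F$ is integer-valued, vanishes on codewords, and changes by a bounded amount under one flip.

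**Claim 3.** *Let $s^*$ be a codeword and $0<d(s,s^*)\le\gamma n$. Then flipping some neuron on which $s$ and $s^*$ differ lowers $F$. Consequently $F(s)\ge d(s,s^*)$.*

*Proof.* Call those neurons wrong. If a block is neither full nor short, flipping one of its wrong neurons lowers the first term of (4) by at least $2B$. So assume every block is full or short. Call a flip *legal* if it turns off a neuron of a full block or turns on a neuron of a short block. Legal flips leave the first term at zero. In each block, at least half of the wrong neurons have legal flips.

Suppose some register block is wrong. By (3), some wrong vertex has at most two wrong neighbors. If it holds a wrong Golay word, it disagrees with at least $7-2$ neighbors, and removing the word changes the bracket in (4) by at most $-5+3$. If it is empty, inserting the correct word changes the bracket by at most $2-3$. In both cases $F$ falls.

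Now suppose the register is correct. A legal flip of a wrong backup or scratch neuron lowers $F$. It remains to treat a nonzero $\delta=x-x^*$, with support $U$. Correcting $i\in U$ changes $\|A\delta\|^2$ by

$$32-2\sum_{j\ni i}\delta_i(A\delta)_j. \tag{5}$$

We discard two kinds of $i\in U$.

- Discard $i$ if some row $j\ni i$ has $\delta_i(A\delta)_j\le-2$. A row with $|(A\delta)_j|\ge2$ accounts for at most $(n_j-2)/2$ such neurons.
- Discard $i$ if it lies in at least 8 rows with $n_j\ge2$ and $|(A\delta)_j|\le1$. The number of such neurons is at most the sum of $n_j/8$ over these rows.

Each row contributes to at most one count, and contributes at most $\frac12(1-1/k)\max(n_j-1,0)$. By (2), fewer than $|U|/2$ neurons are discarded. Hence some remaining neuron has a legal flip. For this neuron, at least 25 terms of the sum in (5) are at least 1, and the others are at least $-1$. So (5) is negative.

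Repeating such flips leads to $s^*$ and lowers $F$ by at least 1 each time. $\square$

## S3 Encoding and decoding by local instructions

Each block will *read* boundedly many other blocks and be read by boundedly many. Each block is also attached to a *bus*, a set of extra neurons with one for each position of the block. The data blocks are divided into groups of $2^\ell$, and each group shares one bus. Every other block has its own.

**Definition 2.** An *instruction* addresses a set of blocks, no two sharing a bus and none reading another. For each addressed block $v$ it names:

- a *pattern*, which is a state of $v$ and of the blocks it reads, all full;
- a *target*, obtained from the state of $v$ in the pattern by exchanging one active and one inactive neuron.

If the pattern is present, the instruction changes $v$ to its target. A *program* is a sequence of instructions.

Instructions can assign to $v$ any full state that is a function of the other blocks it reads. To do so, list all patterns in which $v$ differs from its desired state, give each a target closer to that state, and run through the list $w_v$ times. The number of instructions depends only on the number of neurons involved. By greedy coloring, a bounded number of parallel batches performs one such assignment at every block of a given set.

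**Claim 4.** *There are programs* Encode *and* Decode *that act as follows on any state with all blocks full.*

1. *Both replace each data block by a nearest element of $\mathcal D$ and leave the scratch blocks blank.*
2. Encode *ends in a codeword.*
3. *If the majority bits of the backups differ from a Tanner codeword on at most $\gamma_0|V|/4$ edges, then* Decode *writes that word into the register and the backups. In particular,* Decode *fixes every codeword.*

*They use $O(|V|)+o(n)$ instructions and $O(|V|+n/\ell)$ scratch neurons, with absolute constants in $O(\cdot)$.*

*Proof.* Give each data group a scratch block of size $2^\ell$, which reads the group and is read by its members. For each member in turn, write a nearest element of $\mathcal D$ into the scratch block, then copy it back. Both programs begin this way and end by blanking the scratch blocks. These steps take boundedly many instructions.

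For Encode, give each edge $e$ a one-bit scratch block $i_e$. On an information edge, it reads the data blocks meeting the relevant row of $A$ and is assigned the relevant digit of $Ax$. On other edges it is assigned 0. A fixed matrix $\Phi$ over $\mathbb F_2$ extends these bits to a Tanner codeword.

Number the edges cyclically. Give each edge two four-state scratch blocks $P_e=(a_e,c_e)$ and $P'_e$, and assign $P_e:=(i_e,0)$. For $j=0,\dots,23|V|/2-1$, assign

$$P'_e:=(a_{e+1},\ c_e+\Phi_{e,e+j}a_e)\ \text{ for all }e,\qquad\text{then}\qquad P_e:=P'_e\ \text{ for all }e.$$

Each assignment involves at most 12 neurons and needs one batch. At the end $c=\Phi i$. Copy $c$ into the register, and from there into the backups.

For Decode, assign to each vertex the Golay word nearest to the majority bits of its edges. Then make $O(\log n)$ passes over the vertices, assigning to each the Golay word nearest to the bits its neighbors show. Finally, rewrite the backups from the register.

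Under the hypothesis of part 3, at most $\gamma_0|V|/2$ vertices are initially wrong. Enlarge this set by repeatedly adding any vertex with at least four neighbors in it. By (3), the process stops before the size doubles. We obtain a set $U$ containing all wrong vertices, such that every vertex outside $U$ has at most three neighbors in $U$.

The Golay code corrects three errors. Hence during a pass all vertices outside $U$ stay correct, and every vertex with at most three neighbors in $U$ becomes correct. By (3), the latter make up at least a quarter of $U$. Removing them preserves the properties of $U$, so $O(\log n)$ passes suffice. $\square$

## S4 Construction of the network

### S4.1 Neurons and sizes

Each block $v$ has two *flags* $f_v^\pm$ and two *detectors* $g_v^\pm$. These and the bus neurons are the *control neurons*. Write $\beta_{v,i}$ for the bus neuron serving neuron $s_{v,i}$. Let $\phi_v$ be the linear form that weights the neurons of $v$, and of the blocks it reads, by distinct powers of two. Each equation $\psi=0$ of Definition 1 has two *monitors* $\nu_\psi^\pm$.

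Apart from the data, this uses $O(r|V|+n/\ell)$ neurons, with an absolute constant. Also $|V|=O(n\log k/k)$. We now fix the sizes.

1. Call a noisy backup *spoiled* if its correct half leads the other by no more than its imbalance. Choose $r$ so that this has probability at most $\gamma_0/100$ at every noise rate $q\le p$. This is possible because the lead has mean at least $(1-2p)r$ and all fluctuations are $O(\sqrt r)$.
2. Choose $k$ so that the $O(r|V|)$ neurons number at most $\epsilon N/2$, and so that each program has at most $\epsilon^2N/200$ instructions for large $N$.
3. Put $\kappa=\min(\gamma/2,\epsilon^2/500)$ and $\eta=\min(\epsilon,\kappa/(128k))$. Choose $\ell\ge\epsilon^{-2}$ so that Claim 1 holds and the $O(n/\ell)$ neurons number at most $\epsilon N/2$.

The remaining $T$ neurons form the clock $z_1,\dots,z_T$, with $\epsilon N\le T\le3\epsilon N$. Let $K=\sum_jz_j$. The clock is *sorted* if its active neurons are exactly $z_1,\dots,z_K$.

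Put $\tau=\lfloor\epsilon T/20\rfloor$ and $K(q)=\lfloor(3/4-q/2)T\rfloor$. Each segment named by a letter below has $\tau$ neurons, and the segments occur in the order listed.

| Positions | Contents |
|---|---|
| between $K(1/2)$ and $K(p)$ | $O_1,\ \Pi_1,\ C_1$ |
| between $K(\epsilon)$ and $K(0)$ | $O_2,\ \Pi_2,\ C_2,\ R$ |
| $K(0)<j\le T-2\tau$ | *timer* neurons |
| the last $2\tau$ | $X,\ X'$ |

The first two intervals have length at least $10\tau-1$. We keep their segments at least $2\tau$ from the endpoints. With a bar denoting the fraction of active neurons, define

$$\chi=\bar O_1-\bar C_1+\bar O_2-\bar C_2,\qquad\omega=\bar X-\bar X'.$$

The signal $\chi$ will enable the control neurons, and $\omega$ will silence the blocks.

### S4.2 Programs as fields

Segment $\Pi_1$ holds Encode and $\Pi_2$ holds Decode. Each instruction becomes three steps: *load*, *compare*, and the same *load* again. A step consists of a vector of fields on the control neurons and an affine *deficit* $\Delta$, which vanishes when the step is complete. Let $\Omega$ be a large constant, fixed below.

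- **Load.** Fields $\pm\Omega$ make the bus of each addressed block spell its target and turn all other control neurons off. The deficit counts the control neurons not at these values.
- **Compare.** The fields are the same, except at each addressed block $v$. There $f_v^\pm$ receives $\mp\phi_v^*+\frac12$ and $g_v^\pm$ receives $\mp\phi_v^*-\frac12$, where $\phi_v^*$ is the value of $\phi_v$ on the pattern. The deficit is the sum of $1-g_v^+-g_v^-$ over addressed blocks.

Each program ends with an extra load that addresses no block. Its field vector, $\pi_0$, equals $-\Omega$ everywhere.

Number the steps of both programs consecutively, and let $\pi_i$ be the field vector of step $i$. Each step occupies two consecutive neurons of its segment, a *driver* followed by a *gate*. Define

$$\pi(z)=\pi_0+\sum_i z_{\mathrm{driver}(i)}(\pi_i-\pi_{i-1}).$$

For a sorted clock, this is the field vector of the last step whose driver is active. Call a clock neuron *forward* unless it is a gate, a timer neuron, or in $X'$.

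### S4.3 Energy

Put $L=B(1-\bar R)-(B-2\lambda+\mu)\chi$. The energy is $E=F+E_1+E_2+E_3$, where

$$\begin{aligned}
E_1={}&\sum_v\big[\Omega\omega-L+\lambda(f_v^++f_v^--g_v^+-g_v^-)\big](S_v-w_v)\\
&-\sum_v(f_v^+-f_v^-+g_v^+-g_v^-)\phi_v-2\mu\sum_{v,i}\beta_{v,i}s_{v,i},\\[1ex]
E_2={}&\sum_{a\text{ control}}\big[N^2(1-\chi)-\pi(z)_a\big]s_a-N^{-5}\sum_{\psi,\pm}\nu_\psi^\pm\big(\pm\psi-\tfrac12\big),\\[1ex]
E_3={}&N^4I(z)-N^3\sum_{j\text{ forward}}z_j+N^3\sum_{j\in X'}z_j\\
&-N^{-7}\sum_{j\text{ gate}}z_j\big(\tfrac12-\Delta_j\big)-N^{-7}\sum_{j\text{ timer}}z_j\Big(\sum_{\psi,\pm}\nu_\psi^\pm-\tfrac12\Big),
\end{aligned}$$

and

$$I(z)=\sum_j(j-1)z_j-\sum_{i<j}z_iz_j.$$

The constants are integers, chosen as follows.

- $\mu$ exceeds, by at least 1, every value of every $\phi_v$. It also exceeds, by at least 1, the total absolute field on a block neuron from the $\phi$ terms of $E_1$ and from the terms of $F$ other than the first.
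- $\lambda=3\mu$ and $B=\lceil10\lambda/\epsilon\rceil$.
- $\Omega$ exceeds, by at least 1, the sum of all other absolute fields on a block neuron, and the absolute field of $E_1$ on any control neuron. In particular $\Omega>B$.

The energy is quadratic. Multiplying it by $2\tau N^7$ gives integer coefficients of polynomial size.

We record the fields. If $S'$ other neurons of block $v$ are active, the field on $s_{v,i}$ is

$$2B(w_v-1-S')+\big[L-\Omega\omega-\lambda(f_v^++f_v^--g_v^+-g_v^-)+2\mu\beta_{v,i}+\zeta\big],\qquad|\zeta|<\mu. \tag{6}$$

Call the bracket the *drive*. If its magnitude is below $2B$, it decides the update only for active neurons of full blocks and inactive neurons of short blocks. This bound holds whenever the clock is sorted and $\omega=0$.

A block is *locked* if all its drives lie in $(0,2B)$. A block that stays locked becomes full within a round, using exactly $|S_v-w_v|$ flips, and then does not change.

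Three further facts follow from the scales in $E_2$ and $E_3$.

- If $\chi\le1/2$, or if $\chi\le1$ and $\pi(z)=\pi_0$, every control neuron has negative field.
- The field on $\nu_\psi^\pm$ is positive if $\pm\psi\ge1$ and negative otherwise. The monitors exert a field $O(N^{-5})$ on any block neuron.
- The term $N^4I$ decides every clock update that would change $I$. In the remaining cases, forward neurons turn on and neurons of $X'$ turn off. A gate turns on exactly when $\Delta_j\le0$, and a timer neuron exactly when some monitor is on.

## S5 Dynamics of the clock and the instructions

**Claim 5.** *An unsorted clock has a neuron whose flip lowers $E$. A sorted clock stays sorted, and only $z_K$ and $z_{K+1}$ can flip. From any initial state of the network, the following hold w.h.p.*

1. *The clock is sorted at the end of the first round, and $K$ stays within $N^{0.7}$ of its initial value during that round.*
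2. *During that round, a clock neuron more than $2N^{0.7}$ below the initial $K$ can only turn on, and one that far above it can only turn off.*
3. *If two segments lie that far from the initial $K$ on the same side, the absolute difference of their densities exceeds its initial value by at most $o(1)$ throughout the round.*

*Proof.* A *hole* is an inactive $z_j$ with $j\le K$, and a *stray* is an active $z_j$ with $j>K$. They are equal in number, and

$$I=\sum_{\text{strays}}j-\sum_{\text{holes}}j.$$

So $I\ge0$, with equality exactly when the clock is sorted. Filling a hole lowers $I$ by $K+1-j$. Removing a stray lowers it by $j-K$. Turning off $z_K$ or turning on $z_{K+1}$ leaves it unchanged, and every other flip raises it. This proves the first two assertions.

The available decreases sum to at least $I$. Hence each update multiplies the expectation of $I$ by at most $1-1/N$. Since $I\le N^2$, the clock is unsorted after a round with probability at most $N^2e^{-N^{0.1}}$.

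Because holes and strays are equal in number, the conditional expected change of $K$ in one update has magnitude at most $1/N$. Azuma's inequality completes part 1, and part 2 follows.

In part 3, every neuron of the two segments takes the same final value at its first update. For any fixed set $U$, the number of its neurons not updated by time $t$ is $|U|(1-1/N)^t\pm N^{0.7}$ w.h.p., simultaneously for all $t$ in the round, by the bounded differences inequality. Apply this, in each segment, to the neurons that start opposite to the final value. $\square$

**Claim 6.** *Suppose the clock is sorted.*

1. *If $z_{K+1}$ is the first driver of an instruction, all blocks are full, and all flags and detectors are off, then within boundedly many rounds the clock passes the three gates of the instruction. At that time the instruction has been carried out, all blocks are full, and all flags and detectors are off.*
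2. *If $z_{K+1}$ is a gate, the state is not stable.*

*Proof.* Inside a program we have $\chi=1$ and $\bar R=\omega=0$. The drive on $s_{v,i}$ is therefore

$$\lambda(2-f_v^+-f_v^-+g_v^++g_v^-)+\mu(2\beta_{v,i}-1)+\zeta.$$

So a block is locked unless both flags are on and both detectors are off. In that case the sign of each drive is given by the bus.

During a compare step, the fields at an addressed block are, up to $o(1)$,

$$f_v^\pm:\ \pm(\phi_v-\phi_v^*)+\tfrac12+\lambda(w_v-S_v),\qquad g_v^\pm:\ \pm(\phi_v-\phi_v^*)-\tfrac12-\lambda(w_v-S_v). \tag{7}$$

*Part 1.* During the first load, all blocks are locked and control neurons move only to their prescribed values. The gate opens once they have all arrived.

During the compare step, unaddressed blocks stay locked. Consider an addressed block. If its pattern is absent, (7) turns on exactly one flag and one detector, and the block stays locked.

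If the pattern is present, both flags turn on and the detectors stay off. The only block neuron that can then flip is the active neuron missing from the target. After it turns off, the block is short, and the last terms of (7) keep the flags on and the detectors off. Now the only block neuron that can flip is the inactive neuron of the target. After it turns on, the block equals its target. It stays there, because its active neurons have positive drive whatever the flags do. Since now $\phi_v\ne\phi_v^*$, exactly one detector turns on.

Thus each term of the deficit is nonnegative, and it vanishes, for the rest of the step, only after its block has finished. The gate waits for all blocks. The second load then clears the flags and detectors. It leaves the buses unchanged, so no block moves.

*Part 2.* Suppose the state is stable. In a load step, the control neurons have their prescribed values, so $\Delta=0$.

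In a compare step, the buses spell the targets, and every block is full or short. If an addressed block were short, its flags would be on and its detectors off. Some inactive neuron of the target would then have positive field. If it were full with its pattern present, its flags would again be on and its detectors off. Its active neuron outside the target would then have negative field. So every addressed block is full with $\phi_v\ne\phi_v^*$, and exactly one of its detectors is on. Again $\Delta=0$.

In either case the inactive gate has positive field, a contradiction. $\square$

## S6 Proof of Theorem 1

### S6.1 The stable states

The *memory* of a codeword is the state in which the blocks hold that codeword, the control neurons and monitors are off, and the clock is sorted with $K=K(0)$.

In the *silent state*, the block and control neurons are off, the monitors follow their fields, and the clock is sorted with $K=T-\tau$.

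**Claim 7.** *The stable states are exactly the memories and the silent state. All are strict local minima.*

*Proof.* In a stable state the clock is sorted and $z_K\notin X'$, so $K\le T-\tau$. If $K=T-\tau$, then $\omega=1$ and $\chi=0$. All block and control neurons have negative field, and the state is the silent state.

Otherwise $z_{K+1}$ is not forward, and by Claim 6 it is not a gate. So it is a timer neuron, and no monitor is on. Hence the blocks form a codeword. Also $z_K$ is not a timer neuron, since it would turn off. So $K=K(0)$ and $\chi=0$, and the control neurons are off.

Conversely, in a memory $L=\omega=0$ and $E_1$ exerts no field on the blocks. Flipping a block neuron raises $F$ by at least 1, by Claim 3. All other neurons of a memory, and all neurons of the silent state, are strictly stable by S4.3. $\square$

Thus $|\mathcal M|=|\mathcal D|^{n/\ell}\,2^{O(|V|)}+1$. With Claim 1, this proves **(a)**.

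### S6.2 Correction of small errors

We will repeatedly use one consequence of Claim 3. If the blocks start within $\kappa n$ of a codeword and $F$ stays at most $\kappa n$, then they stay within $\kappa n$ of it. Indeed, the distance changes by at most 1 per update, and it is at most $F$ whenever it is at most $\gamma n$.

**Claim 8.** *Suppose the clock is sorted with $|K-K(0)|\le\tau/2$, the control neurons are off, the blocks are within $\kappa n$ of a codeword, and $F\le\kappa n$. Then w.h.p. the network reaches the memory of that codeword in $O(N^{2.1})$ updates.*

*Proof.* While $|K-K(0)|\le\tau$, the control neurons stay off and $E_1=0$. The blocks feel only $F$ and the monitors. Since $F$ is an integer, it cannot increase. By Claim 3, each update lowers it with probability at least $1/N$ until the codeword is reached. W.h.p. this takes at most $2\kappa nN$ updates, and one round later all monitors are off.

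The clock moves with probability at most $2/N$ per update. W.h.p. it therefore moves at most $5\kappa n<\tau/4$ positions in this time, and stays in the required range. Once the monitors are off, it moves monotonically to $K(0)$, by at least one position per round. $\square$

*Proof of* **(b)**. Start within $\rho N$ of a memory, with $\rho$ small. By Claim 5, during the first round we have $|K-K(0)|\le\tau/2$, and clock neurons farther than $\tau$ from $K(0)$ flip only to their values in the memory. Hence $\chi\le1/2$, and control neurons only turn off.

The term $E_1$ vanishes when these two sets of neurons are correct. Flipping any one of them changes $E_1$ by a bounded amount, because a clock neuron enters $E_1$ with weight $O(1/N)$ per block neuron. Initially $F$ and $|E_1|$ are $O(\rho N)$. During the round there are at most $\rho N$ such flips, so $|E_1|=O(\rho N)$ throughout.

A flip of a block neuron raises $F+E_1$ by at most $O(N^{-5})$. Therefore $F=O(\rho N)$ throughout the round. For small $\rho$, Claim 8 applies at its end.

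If instead we start within $\rho N$ of the silent state, then after one round the clock is sorted with $K$ within $\tau/2$ of $T-\tau$. It moves monotonically to $T-\tau$, whatever the other neurons do. Two further rounds produce the silent state. $\square$

### S6.3 Random and noisy initial states

Call an initial state *$q$-typical* if

$$|K-K(q)|\le\tau,\qquad\bar R\le1-\epsilon/2,\qquad|\bar O_1-\bar C_1|,\ |\bar O_2-\bar C_2|,\ |\bar X-\bar X'|\le1/\Omega.$$

By Hoeffding's inequality, a memory after noise of rate $q\in[\epsilon,1/2]$ is $q$-typical with probability $1-e^{-\Omega(N)}$, where $\Omega(N)$ is asymptotic notation. The case $q=1/2$ is a uniformly random state.

**Claim 9.** *Start from a $q$-typical state, where $q\in[\epsilon,p]$ or $q=1/2$. W.h.p. each block first becomes full by exactly $|S_v-w_v|$ flips. The network then runs* Encode *if $q=1/2$, and runs* Decode *in either case. If the result is within $\kappa n/2$ of a codeword and has $F\le\kappa n/2$, then w.h.p. the network converges to that memory, after $O(N^{2.1})$ updates in all.*

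*Proof.* By Claim 5, throughout the first round we have $|\chi|\le3/\Omega$, $|\omega|\le2/\Omega$ and $\bar R\le1-\epsilon/2$. Hence

$$5\lambda-5\le L-\Omega\omega\le B+5.$$

By (6), all blocks are locked, whatever the states of the control neurons. At the end of the round the blocks are full, the control neurons are off, and the clock is sorted. It lies before $O_1$ if $q=1/2$, and between $C_1$ and $O_2$ otherwise.

The clock now advances. Before $R$ and outside the program steps, we have $\pi(z)=\pi_0$ and $L\ge2\lambda-\mu$. So the control neurons stay off and the blocks stay locked. Inside the programs, Claim 6 applies, and the final load of each program turns the buses off. Thus the clock reaches $R$ after $O(N)$ rounds, with the programs carried out and all blocks full.

From there until $K$ is within $\tau/2$ of $K(0)$, the value $L$ is nonnegative and nonincreasing, and all blocks are full or short. Consequently

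$$F+E_1=F+L\cdot\#\{\text{short blocks}\}$$

starts at most $\kappa n/2$ and rises by at most $O(N^{-5})$ per update. So $F$ stays below $\kappa n$, and Claim 8 finishes the proof. $\square$

*Proof of* **(c)**. From a $1/2$-typical state, Encode produces a codeword and Decode preserves it. By Claim 9, the network converges w.h.p. to its memory.

A data block that starts at $\tilde x$ ends at distance at most

$$d(\tilde x,\mathcal D)+2\,\big|\,|\tilde x|-\ell/2\,\big|$$

from $\tilde x$. For a uniformly random initial state, these quantities are independent and bounded. Their mean is at most $(p+O(\epsilon))\ell$, by Claim 1 and $\ell\ge\epsilon^{-2}$. By Hoeffding's inequality, their sum is at most $(p+O(\epsilon))n$ for all but an exponentially small fraction of initial states. The other neurons number at most $3\epsilon N$. $\square$

*Proof of* **(d)**. The silent state is chosen with exponentially small probability. In a uniformly random memory, the data blocks are independent and uniform in $\mathcal D$. After the noise, w.h.p. the following three statements hold:

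- The state is $q$-typical.
- At most $\gamma_0|V|/4$ backups are spoiled.
- Property 3 of Claim 1 fails in at most a fraction $2\eta$ of the data blocks.

A backup that is not spoiled has the correct majority bit after it becomes full. By Claim 4, Decode therefore restores the register, the backups, the scratch blocks, and all but a fraction $2\eta$ of the data blocks.

The remaining error $\delta=x-x^*$ has at most $2\eta n$ nonzero entries. The rows and columns of $A$ have sums $k$ and $32$, so

$$F=\|A\delta\|^2\le32k\cdot2\eta n\le\kappa n/2.$$

By Claim 9, the network returns to the original memory. This completes the proof of Theorem 1. $\square$
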